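# The Capacity of Analogical Extension on Dense Random Boolean Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Analogical extension labels new Boolean tuples by a majority vote over triples of examples. Couceiro, Hug, Prade and Richard proved that it is error-free on every sample exactly when the labeling function is affine, and asked what the vote guarantees for other functions. We determine how far beyond the affine functions the vote can reach on dense random samples.

Let each point of $\{0,1\}^m$ be sampled independently with probability $p$, where $0.97^m\le p\le 0.99$ and $m\to\infty$. For the Standard modeling of analogy, there is a class $\Sigma$ with $\log_2|\Sigma|\le\sqrt p\,(4/\sqrt5+o(1))^m$ such that the expected quality of the extension of any function $f$ is at most $1-\operatorname{dist}(f,\Sigma)+o(1)$. The constant $4/\sqrt5\approx1.789$ is optimal: for any class with a smaller constant, some function of expected quality $1-o(1)$ lies at distance at least $1/2-o(1)$ from it. For the Klein modeling and fixed $p$, such a function exists whenever $\log_2|\Sigma|=o(2^m)$. Hence, for fixed $p$, there are functions on which the Klein vote is almost perfect and the Standard vote is asymptotically no better than a coin.

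## 1 Introduction

A rule that adds labeled examples to a training set can succeed only if the labeling function has some regularity. One way to measure how much regularity the rule demands is to count the essentially different functions on which it succeeds.

We do so for the rule based on analogical proportions, that is, statements "$a$ is to $b$ as $c$ is to $d$". Their two main Boolean modelings are the Standard one [Miclet and Prade, 2009] and that of [Klein, 1983]. Extending a sample by such proportions is the first step of analogical classification [Hug *et al.*, 2016].

[Couceiro *et al.*, 2017] showed that, in both modelings, only the $2^{m+1}$ affine functions have an error-free extension from every sample. Their experiments on random samples added two observations. The majority vote can give excellent extensions of functions that are far from affine, and the Standard modeling consistently did at least as well as Klein's. They left open the problem of finding guarantees for the vote.

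We show how far the first observation extends. For a fixed sampling rate and $m\to\infty$, approximating the functions that the Standard vote extends well takes $(4/\sqrt5+o(1))^m$ bits. The Klein vote requires the order of $2^m$ bits, as many as a truth table. It follows that the second observation can be reversed.

Section 2 discusses earlier work. Section 3 writes the vote as a polynomial and states the problem. Section 4 solves it for the Standard modeling, by a construction followed by a matching bound. Section 5 treats the Klein modeling.

## 2 Earlier Guarantees for Analogical Extension

Work following [Couceiro *et al.*, 2017] has taken three directions.

1. The exact characterization was extended to nominal attributes [Couceiro *et al.*, 2020] and to other pairs of analogy models [Couceiro and Lehtonen, 2022].
2. For functions $\varepsilon$-close to an affine one, [Couceiro *et al.*, 2018] stated an error bound of $4\varepsilon$. [Cunha *et al.*, 2025] gave a counterexample to a tail version of that bound and developed a real-valued theory.
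3. [Bounhas *et al.*, 2022] stress that good predictions are not confined to nearly affine functions, since only a majority of the votes must be right. They also note the lack of evidence that Klein's additional patterns help.

The guarantees in this literature concern functions on which all, or nearly all, triples vote correctly. We know of no earlier estimate of the size of the class on which the majority is right.

Several ideas used below come from elsewhere. Obtaining a capacity by comparing signal and noise is familiar from Hopfield networks [McEliece *et al.*, 1987]. The Klein vote is a relative of the self-corrector of [Blum *et al.*, 1993]. Property 6 uses Maurey's sampling method [Pisier, 1981] and is in the spirit of the low-complexity gradients of [Chatterjee and Dembo, 2016]. Property 5 uses the coalition argument of [Bourgain *et al.*, 1992].

## 3 The Majority Vote on a Random Sample

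### 3.1 Analogical Extension

Let $\mathbb B=\{0,1\}$ and $N=2^m$. Boolean functions take values in $\{-1,1\}$. The proportion $a:b::c:d$ holds in $\mathbb B^m$

- in the **Standard** modeling if $a+d=b+c$ in $\mathbb Z^m$;
- in the **Klein** modeling if $a\oplus b\oplus c\oplus d=0$.

We then call $(a,b,c)$ a **triple for** $d$. It votes for the label $f(a)f(b)f(c)$, with one exception. In the Standard modeling it abstains when $f(b)=f(c)\ne f(a)$, because the label equation is then unsolvable.

Given a sample $S$, let $\mathbf E^*_S(f)$ be the set of points outside $S$ that receive a vote from a triple in $S^3$. Each of them gets the majority label, with ties broken at random. The **quality** $\omega(S,f)$ is the fraction of these labels that are correct, and is $1$ if there are none. The extension is **sound** if $\omega(S,f)=1$.

Throughout, $S$ contains each point independently with probability $p=p(m)$, where
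$$0.97^m\le p\le0.99 .$$
We write $\bar\omega_{\mathcal S}(f)$ and $\bar\omega_{\mathcal K}(f)$ for the expected quality in the two modelings, and set
$$\lambda=5^{m/2}/\sqrt p,\qquad \Gamma=N^2/\lambda=\sqrt p\,(4/\sqrt5)^m .$$
Thus $2.236^m\le\lambda\le2.271^m$ and $\Gamma\ge1.76^m$.

The distance $\operatorname{dist}(f,g)$ is the fraction of points where $f\ne g$. For real functions, $\langle u,v\rangle=\mathbb E_x\,u(x)v(x)$ and $\|u\|^2=\langle u,u\rangle$. We put $\chi_A(x)=(-1)^{\sum_{i\in A}x_i}$ and $\hat u(A)=\langle u,\chi_A\rangle$, and $\chi$ denotes the parity of all variables.

Logarithms are binary and $m\to\infty$. Implicit constants may depend on parameters declared fixed, but never on $f$. We write $X\ll Y$ for $X\le2^{-\Omega(m)}Y$.

### 3.2 The Tally

A triple for $d$ is **proper** if it does not contain $d$. Its three points are then distinct. The Standard triples for $d$ are $(d\oplus u\oplus v,\,d\oplus u,\,d\oplus v)$, where $u,v$ have disjoint supports. There are $3^m$ of them, of which $2N-1$ are improper. There are $N^2$ Klein triples, of which $3N-2$ are improper.

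In the Klein modeling let $V(a,b,c)=f(a)f(b)f(c)$. In the Standard modeling let
$$V(a,b,c)=3f(a)f(b)f(c)-f(a)+f(b)+f(c),$$
which is four times the vote, and is $0$ for an abstention. With $\xi_x$ the indicator of $x\in S$, the **tally** at $d$ is
$$Z_f(d)=p^{-3}\sum_{(a,b,c)\text{ proper for }d}\xi_a\xi_b\xi_c\,V(a,b,c).$$
Its expectation is denoted $\mu_f(d)$.

**Property 1.** *In both modelings,*
$$\mathbb E_d\Pr[f(d)Z_f(d)>0]-o(1)\le\bar\omega(f)\le\mathbb E_d\Pr[f(d)Z_f(d)\ge0]+o(1).$$

*Proof.* Let $n_+$ and $n_-$ count the points outside $S$ where $fZ_f$ is positive and negative. These points belong to $\mathbf E_S^*(f)$, so, when $S\ne\mathbb B^m$,
$$\frac{n_+}{N-|S|}\le\omega(S,f)\le1-\frac{n_-}{N-|S|}.$$
Now $N-|S|=(1-p+o(1))N$ with probability $1-o(1)$, and $Z_f(d)$ is independent of $\xi_d$. Take expectations. □

Until Section 5, the modeling is the Standard one. Define
$$T(u,v,w)(d)=\sum_{a+d=b+c}u(a)v(b)w(c),$$
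and the matrices
$$K(d,x)=2^{m-|d\oplus x|},\qquad K'(d,x)=2^{|d\oplus x|},\qquad H=2K-K'.$$
The same symbols are used in other dimensions. A point $x$ occupies position $b$ (or $c$) in $K(d,x)$ triples for $d$, and position $a$ in $K'(d,x)$ of them. Hence, pointwise,
$$\mu_f=3T(f,f,f)+Hf+O(N).\tag{1}$$
Computing one coordinate at a time gives $\sum_xK(d,x)^2=\sum_xK'(d,x)^2=5^m$ and
$$K\chi_A=3^{m-|A|}\chi_A,\quad K'\chi_A=(-1)^{|A|}K\chi_A,\quad T(\chi_B,\chi_B,\chi_A)=3^{m-|A\triangle B|}\chi_A.\tag{2}$$
In particular $T(1,1,w)=Kw$.

**Property 2.** *Let $\eta_x=\xi_x/p-1$, and let $J_f(d,x)$ be the sum of $V$ over the proper triples for $d$ that contain $x$. Then*
$$Z_f(d)=\mu_f(d)+\sum_xJ_f(d,x)\eta_x+R,$$
*where $|J_f|\le12N$ and $\mathbb ER^2=O(3^m/p^3)$. Moreover, $\operatorname{Var}Z_f(d)=O(\lambda^2)$.*

*Proof.* Expand $(1+\eta_a)(1+\eta_b)(1+\eta_c)$. Two points and their positions determine a triple. So $R$ consists of $O(3^m)$ orthogonal monomials, each with a bounded coefficient and second moment at most $p^{-3}$. Also $|J_f|\le4(2K+K')$, so the linear part has variance $O(5^m/p)$. Finally, $3^m/p^3\le5^m/p$. □

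### 3.3 Beyond the Affine Functions

Replacing "every sample" by "almost every sample" already enlarges the error-free class from exponential to doubly exponential size.

**Proposition 1.** *Fix $p$, and let $\ell=\lfloor0.72m\rfloor$ and $n=m-\ell$. For all but an $o(1)$ fraction of the Boolean functions $g$ on $\mathbb B^\ell$, the function $f(y,z)=\chi(y)g(z)$ on $\mathbb B^n\times\mathbb B^\ell$ has, with probability $1-o(1)$, a sound Standard extension covering all of $\mathbb B^m$.*

*Proof.* A polynomial of degree at most $3$ in independent bits of fixed bias deviates from its mean by more than $m^2$ standard deviations with probability $\exp(-\Omega(m^{4/3}))$ [O'Donnell, 2014, Chapter 10]. This allows union bounds over $\mathbb B^m$.

Choose $g$ uniformly. We have $T(f,f,f)(y,z)=3^n\chi(y)T(g,g,g)(z)$. The improper triples contribute $(2^{\ell+1}-1)g(z)$ to $T(g,g,g)(z)$, and the proper ones a centered cubic of variance $O(3^\ell)$. Each value of $Hf$ is a centered linear form in $g$ of variance $O(5^\ell)$. By (1) and Property 2, with probability $1-o(1)$ over $g$ and $S$, every $d$ satisfies
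$$f(d)Z_f(d)\ge3^n2^\ell-O(m^25^{m/2}).$$
This is positive because $3^{0.28}2^{0.72}>2.24>\sqrt5$. □

This gives more than $2^{1.64^m}$ functions. By Hoeffding's inequality, almost all of them are at distance $1/2-o(1)$ from every affine function. So we ask what must replace the affine class.

**Definition 1.** *A sequence of classes $\Sigma_m$ of Boolean functions on $\mathbb B^m$* **accounts for** *a modeling if, uniformly in $f$,*
$$\bar\omega(f)\le1-\operatorname{dist}(f,\Sigma_m)+o(1).$$

In words, the vote never does noticeably better than the best member of a list fixed in advance.

**Problem 1.** *How small can $\log|\Sigma_m|$ be if $\Sigma_m$ accounts for a given modeling?*

We refer to this growth rate as the **capacity** of the modeling.

## 4 The Capacity of the Standard Modeling

### 4.1 Fourier Estimates and Random Functions

Let $\zeta=e^{2\pi i/3}$. For a real function $u$ on $\mathbb B^m$ and $\theta\in\mathbb Z_3^m$, put
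$$\tilde u(\theta)=\sum_{x\in\mathbb B^m}u(x)\zeta^{\theta\cdot x},\qquad [u]=\max_\theta|\tilde u(\theta)|.$$
For Boolean tuples, $a+d=b+c$ holds if and only if it holds modulo $3$. Therefore
$$T(u,v,w)(d)=\mathbb E_\theta\,\overline{\tilde u(\theta)}\,\tilde v(\theta)\,\tilde w(\theta)\,\zeta^{-\theta\cdot d}.\tag{3}$$
Parseval's identity gives $\mathbb E_\theta|\tilde u(\theta)|^2=N\|u\|^2$ and
$$\|T(u,v,w)\|\le[u]\,[v]\,\|w\|.\tag{4}$$
The roles of $u,v,w$ on the right of (4) may be permuted.

We next describe the random functions used in both of our main constructions. Fix $0<\gamma\le1/100$ and let $G$ be a standard Gaussian. Fix a finite sum $\varphi(s)=\sum_jb_j\sin(t_js)$ such that
$$|\varphi|\le1-\gamma,\qquad\mathbb E|\varphi(G)-\operatorname{sgn}G|\le2\gamma.$$
For instance, take $1-\gamma$ times a Fejér mean of a square wave of long period. Then
$$\mathbb E\varphi'(G)=\mathbb E\,G\varphi(G)\ge\mathbb E|G|-\sqrt{4\gamma}>1/2.$$

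Given a family $\mathcal A$ of $D$ subsets of $[1,n]$ and independent uniform signs $\varepsilon_A$, let
$$P=D^{-1/2}\sum_{A\in\mathcal A}\varepsilon_A\chi_A.$$
Let $\nu_k$ be the law of the symmetric difference of $k$ distinct random members of $\mathcal A$.

**Property 3.** *There is a constant $C=C(\gamma)$ such that the following hold for large $D$.*

*(a) We have $\varphi(P)=c_1P+Q$ with $1/2<c_1\le1$, and*
$$\mathbb E\hat Q(B)^2=\sum_{k\ge3}c_k^2\nu_k(B),\qquad\mathbb E\hat Q(B)^6\le\Big(\sum_{k\ge3}5^kc_k^2\nu_k(B)\Big)^3,$$
*where $\sum_kc_k^2\le1$ and $c_k^2\le C^k/k!$.*

*(b) For every real function $v$ and every real $s$, $\ \mathbb E\,e^{s\langle\varphi(P),v\rangle}\le e^{Cs^2\|v\|^2/D}$.*

*Proof.* (a) Let $P_k$ be the $k$-th elementary symmetric polynomial in the $\varepsilon_A\chi_A$, divided by $\binom Dk^{1/2}$. Expanding
$$e^{itP}=\prod_{A\in\mathcal A}\big(\cos(t/\sqrt D)+i\varepsilon_A\chi_A\sin(t/\sqrt D)\big)$$
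gives $\varphi(P)=\sum_kc_kP_k$, where $c_k=0$ for even $k$ and, for odd $k$,
$$c_k=(-1)^{(k-1)/2}\binom Dk^{1/2}\sum_jb_j\sin^k(t_j/\sqrt D)\cos^{D-k}(t_j/\sqrt D).$$
Hence $c_k^2\le C^k/k!$ and $c_1\to\mathbb E\varphi'(G)$. Orthogonality gives $\sum c_k^2\le1$.

As a polynomial in the signs, $\hat Q(B)$ has squared coefficients summing to $W_k=c_k^2\nu_k(B)$ in degree $k\ge3$. This gives the second moment. Bonami's inequality [O'Donnell, 2014, Chapter 9] bounds the sixth moment of any multilinear polynomial in uniform signs by $(\sum_k5^kW_k)^3$.

(b) The variable $X=\langle\varphi(P),v\rangle$ is centered. Flipping $\varepsilon_A$ changes it by
$$\pm2D^{-1/2}\langle\varphi'(P)v,\chi_A\rangle+O(\|v\|/D).$$
By Bessel's inequality, the squares of these changes always sum to $O(\|v\|^2/D)$. A centered function of uniform signs for which this sum is always at most $L$ satisfies $\mathbb Ee^{sX}\le e^{s^2L/4}$ [Boucheron *et al.*, 2013, Chapter 5]. □

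A **rounding** of $u:\mathbb B^n\to[-1,1]$ is a random Boolean function $h$ with independent values of means $u(y)$. By Hoeffding's lemma,
$$\mathbb E\,e^{s\langle h-u,v\rangle}\le e^{s^2\|v\|^2/2^{n+1}}.\tag{5}$$
If $|u-\varphi(P)|\le\gamma$ everywhere, the central limit theorem for $P(y)$ gives, for large $D$,
$$\Pr[h(y)P(y)<\gamma]\le\Pr[|P(y)|<\gamma]+\tfrac12\big(\gamma+\mathbb E|\varphi(P(y))-\operatorname{sgn}P(y)|\big)\le3\gamma.\tag{6}$$

### 4.2 Many Functions with an Extension of High Quality

**Proposition 2.** *Fix $\delta>0$, and let $0.97^m\le p\le0.99$. If $\log|\Sigma_m|\le\Gamma\,2^{-\delta m}$, then there are Boolean functions $f_m$ with*
$$\bar\omega_{\mathcal S}(f_m)=1-o(1)\quad\text{and}\quad\operatorname{dist}(f_m,\Sigma_m)\ge1/2-o(1).$$

The construction cuts the cube into slices. A small fraction of the slices carry a parity function. Pairs of examples from these slices make the vote act on every other slice like the operator $K$, after multiplication by that parity. Each other slice holds the approximate sign of a random eigenvector of $K$, with an eigenvalue just large enough to overcome the sampling noise.

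We may assume $\delta\le1/1000$. Choose a multiple $n$ of $4$ such that, with $\ell=m-n$ and $\kappa=3^{3n/4}$, the number $\tau=2^\ell\kappa$ satisfies
$$\lambda2^{\delta m/2}\le\tau\le2\lambda2^{\delta m/2}.\tag{7}$$
This is possible because $\tau$ increases by factors of $27/16$ from $2^m$ to $\Omega(2.279^m)$, while $2.236^m\le\lambda2^{\delta m/2}\le2.273^m$. The same inequalities show that $n$ and $\ell$ are both $\Theta(m)$.

Let $\mathcal A$ consist of all subsets of $[1,n]$ of size $n/4$. As $D\kappa$ is the largest term in the binomial expansion of $(1+3)^n$,
$$D\ge\frac{4^n}{(n+1)\kappa}.\tag{8}$$

The function $\varphi(P)$ has low-degree components that $K$ would amplify, so we remove them. Let $\Pi$ be the projection onto the span of the $\chi_B$ with $|B|<n/4-\sqrt n$, and put
$$u=\varphi(P)-\Pi\varphi(P)=c_1P+(Q-\Pi Q).$$
The rank of $\Pi$ is $O(3^{-\sqrt n}D)$, because $\binom n{j-1}\le\frac13\binom nj$ for $j\le n/4$. Each value of $\Pi\varphi(P)$ is an inner product of $\varphi(P)$ with a function whose squared norm is this rank. By Property 3(b), the **exceptional** event $\max|\Pi\varphi(P)|>\gamma$ has probability $\exp(-\Omega(3^{\sqrt n}))$.

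Outside this event, let $h$ be a rounding of $u$. On it, let $h$ be a uniformly random Boolean function. The law of $h$ is invariant under negation and under translations $y\mapsto y\oplus y_0$. Property 3(b), applied to $v-\Pi v$, and (5) give
$$\mathbb E\big[e^{s\langle h,v\rangle}\mathbf 1_{\text{not exceptional}}\big]\le e^{O(s^2\|v\|^2/D)}.\tag{9}$$
Let $M$ be the deterministic linear map $v\mapsto\mathbb E\,T(h,h,v)$.

**Property 4.** *The random function $h$ satisfies:*

1. $\mathbb E\|Kh-c_1\kappa P\|^2\ll\kappa^2$;
2. $\mathbb E\|K(\chi h)\|^2\le2^{o(n)}5^n$;
3. $\mathbb E\|Mh\|^2\ll\kappa^2$;
4. $\mathbb E\big([h]^4\big)\le2^{o(n)}\kappa^2$.

*Proof.* We first bound the spectrum of $h$. Let $\beta_\rho$ be the law of a set that contains each element independently with probability $(1-\rho)/2$. Under convolution for symmetric difference, $\beta_\rho*\beta_{\rho'}=\beta_{\rho\rho'}$. By (8), $\nu_1\le(n+1)\beta_{1/2}$.

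For $k\le n^2$, independent members of $\mathcal A$ are distinct with probability at least $1/2$, so $\nu_k\le2\nu_1^{*k}$. Put $k_0=\lceil\log n\rceil$.

- If $3\le k\le k_0$, then $\nu_k\le2(n+1)^{k_0}\beta_{2^{-k}}$.
- If $k_0<k\le n^2$, then $\nu_k\le2\max\nu_1^{*k_0}\le2e(n+1)^{k_0}\beta_0$.
- The remaining terms satisfy $\sum_{k>n^2}c_k^2\le2^{-n}=\beta_0(B)$.

Thus $B\mapsto\mathbb E\hat Q(B)^2$ is at most $2^{o(n)}$ times a mixture of laws $\beta_\rho$ with $0\le\rho\le1/8$. The error $w=h-u$ satisfies $\mathbb E\hat w(B)^2\le2^{1-n}$, the exceptional event included. So $B\mapsto\mathbb E\hat h(B)^2$ is at most $2^{o(n)}$ times a mixture of laws $\beta_\rho$ with $0\le\rho\le1/2$.

*Item 1.* By (2), $Kh-c_1\kappa P=K(Q-\Pi Q)+Kw$. We have $\mathbb E\|Kw\|^2\le2\cdot5^n\ll27^{n/2}=\kappa^2$. On degrees between $n/4-\sqrt n$ and $n/3$, the eigenvalues of $K$ are at most $3^{\sqrt n}\kappa$. The expected weight of $Q$ on these degrees is $2^{-\Omega(n)}$ by Hoeffding's inequality, since $(1-\rho)/2\ge7/16$. On higher degrees the eigenvalues are at most $3^{-n/12}\kappa$, and $\mathbb E\|Q\|^2\le1$.

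*Item 2.* The left side is $\sum_B9^{|B|}\,\mathbb E\hat h(B)^2$, and $\sum_B9^{|B|}\beta_\rho(B)=(5-4\rho)^n$.

*Item 3.* Translation invariance gives $\mathbb E\,\hat h(B)\hat h(B')=0$ for $B\ne B'$. By (2), $M\chi_A=M_A\chi_A$, where
$$M_A=\sum_B3^{n-|A\triangle B|}\,\mathbb E\hat h(B)^2\le2^{o(n)}\max_{0\le\rho\le1/2}(2+\rho)^{n-|A|}(2-\rho)^{|A|}.$$
On this interval $(2+\rho)^3(2-\rho)<24$. Hence $M_A\le2^{o(n)}24^{n/4}\ll\kappa$ whenever $|A|\ge n/4-\sqrt n$, and so $\|Mu\|\ll\kappa$. Jensen's inequality gives $\sum_AM_A^2\le10^n$, so $\mathbb E\|Mw\|^2\le2\cdot5^n\ll\kappa^2$.

*Item 4.* Apply (9) to the real and imaginary parts of each $\tilde h(\theta)$, using $4^n/D\le(n+1)\kappa$. A union bound gives $\Pr\big([h]^2>n^4\kappa\big)\le e^{-\Omega(n^3)}$. In all cases $[h]\le2^n$. □

*Proof of Proposition 2.* Let $F\subset\mathbb B^\ell$ be the face on which the first $\lceil\log(1/\gamma)\rceil$ coordinates vanish. Its density $\gamma_0$ lies in $(\gamma/2,\gamma]$. Independently for each $z\in\mathbb B^\ell$, choose a function $h_z$ on $\mathbb B^n$. If $z\in F$, it is a uniformly random constant $\pm1$. If $z\notin F$, it is a copy of $h$, built from a copy $P_z$ of $P$. Set
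$$f(y,z)=\chi(y)h_z(y).$$

*The mean tally.* Since $\chi$ is affine,
$$T(f,f,f)(\cdot,z)=\chi\sum_{(a,b,c)\text{ for }z}T(h_a,h_b,h_c).$$
Fix $z\notin F$ and split the sum into four parts.

1. The triples $(z',z',z)$ and $(z',z,z')$ with $z'\in F$ contribute exactly $2\gamma_02^\ell Kh_z$.
2. The same triples with $z'\notin F\cup\{z\}$ contribute $2\sum_{z'}T(h_{z'},h_{z'},h_z)$. Given $h_z$, the summands are independent with mean $Mh_z$. By (4), the expected squared norm of this part is $O\big(4^\ell\,\mathbb E\|Mh\|^2+2^\ell\,\mathbb E([h]^4)\big)\ll\tau^2$.
3. The triple $(z,z,z)$ contributes a term of expected squared norm at most $\mathbb E([h]^4)\ll\tau^2$.
4. In a proper triple, $b$ and $c$ cannot both lie in $F$, since $z\notin F$. So either two of its points lie outside $F$ and (4) applies, or its term is $\pm Kh_b$ or $\pm Kh_c$. In both cases the expected squared norm is at most $2^{o(n)}\kappa^2$. Terms with different sets $\{a,b,c\}$ are orthogonal in expectation, because each slice can be negated independently. This part therefore has expected squared norm at most $3^\ell2^{o(n)}\kappa^2\ll\tau^2$.

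For the linear term of (1), we use (2), the same orthogonality, Property 4 and (7):
$$\mathbb E\|Hf\|^2\le9\,\mathbb E\|Kf\|^2\le5^\ell\cdot2^{o(n)}5^n\ll\tau^2.$$
Altogether, on the slices $z\notin F$,
$$\mu_f(y,z)=6\gamma_0c_1\tau\,\chi(y)P_z(y)+\text{an error of mean square}\ll\tau^2.$$

*The quality.* By (6), we get $f(d)\mu_f(d)\ge\gamma^2\tau$ with probability at least $1-4\gamma-o(1)$ over $f$ and a uniform $d$. At such a point, $f(d)Z_f(d)>0$ with probability $1-o(1)$ over $S$, by Chebyshev's inequality, Property 2 and (7). Property 1 gives $\mathbb E_f\,\bar\omega_{\mathcal S}(f)\ge1-5\gamma$. So $\bar\omega_{\mathcal S}(f)\ge1-10\gamma$ with probability at least $1/2$.

*The distance.* With probability $1-o(1)$, no slice is exceptional. For a fixed Boolean function $g$,
$$\langle f,g\rangle\le\gamma+2^{-\ell}\sum_{z\notin F}\langle h_z,\chi\,g(\cdot,z)\rangle.$$
By (9) and independence, the probability that no slice is exceptional and $\langle f,g\rangle>2\gamma$ is $\exp(-\Omega(2^\ell D))$. By (7) and (8),
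$$2^\ell D\ge\frac{N^2}{(n+1)\tau}\ge\frac{\Gamma\,2^{-\delta m/2}}{2n+2}.$$
A union bound over $\Sigma_m$ gives $\operatorname{dist}(f,\Sigma_m)\ge1/2-\gamma$ with probability $1-o(1)$.

Thus, for each fixed $\gamma$ and all large $m$, some $f$ has both properties. Let $\gamma$ tend to $0$ slowly. □

### 4.3 A Matching Upper Bound

The converse has two steps. First, no function can make the sampling noise much smaller than $\lambda$ at many points. Second, at that precision the tally of any function can be described with about $\Gamma$ bits.

Define
$$X_f(d,x)=2\sum_{c-a=d-x}\big(3f(a)f(c)+1\big)+\sum_{b+c=d+x}\big(3f(b)f(c)-1\big),$$
$$Y_f(d,x)=2\sum_{c-a=d-x}\big(f(c)-f(a)\big)+\sum_{b+c=d+x}\big(f(b)+f(c)\big),$$
$$\sigma_f(d)^2=\sum_x\big(f(x)X_f(d,x)+Y_f(d,x)\big)^2.$$
Both $X_f$ and $Y_f$ are $O(K+K')$ entrywise. For $x\ne d$, the quantity $f(x)X_f+Y_f$ is the sum of $V$ over all triples for $d$ that contain $x$, and only two of these are improper. Hence
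$$\Big(\sum_xJ_f(d,x)^2\Big)^{1/2}=\sigma_f(d)+O(N).\tag{10}$$

We use the following theorem of [Bourgain *et al.*, 1992]. If a subset of the $m$-th power of a finite probability space has measure $\alpha$, then in some coordinate direction the line through a random point meets both the set and its complement with probability $\Omega(\alpha(1-\alpha)\log m/m)$.

**Property 5.** *Fix $\gamma>0$. For large $m$ and every Boolean $f$, all but at most $\gamma N$ points $d$ satisfy $\sigma_f(d)\ge5^{m/2}2^{-\gamma m}$.*

*Proof.* Draw $d$ uniformly, obtain $x$ by flipping each coordinate independently with probability $1/5$, and put $t=d-x$. The coordinates of $t$ are independent, and equal $0,1,-1$ with probabilities $\frac45,\frac1{10},\frac1{10}$. Given $t$, the point $d$ is uniform on a face $F_t$ of dimension $m-|t|$, where $|t|$ is the size of the support of $t$. Let
$$r(t)=\mathbb E[f(x)f(d)\mid t],\qquad\Delta(t)=\mathbb E[f(d)-f(x)\mid t],\qquad q=1+3r-|\Delta|.$$
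By the definitions of $X_f$ and $Y_f$,
$$|f(x)X_f(d,x)+Y_f(d,x)|\ge2^{m-|t|+1}q(t)-4\cdot2^{|t|}.$$
Call $t$ **good** if $q(t)\ge1/2$ and $|t|\le m/3$. The right side is then at least $2^{m-|t|-1}$. Since $\Pr[x\mid d]=4^{m-|t|}/5^m$,
$$\sigma_f(d)^2\ge\tfrac14\,5^m\Pr[t\text{ good}\mid d].\tag{11}$$

Take any $I\subseteq[1,m]$ and condition on $t_I=0$. Let $w$ be the sum of $5^{-|A|}\hat f(A)^2$ over the sets $A$ of odd size that are disjoint from $I$. We have
$$\Delta(t)=2\sum_{A\subseteq\operatorname{supp}t,\ |A|\text{ odd}}\hat f(A)\chi_A(d),$$
so $\mathbb E\Delta^2=4w$. Also $\mathbb E\,r=\sum_A(3/5)^{|A\setminus I|}\hat f(A)^2\ge3w$. Therefore $\mathbb E\,q\ge1+9w-2\sqrt w\ge8/9$. As $q\le4$, we get $\Pr[q\ge1/2]\ge1/9$. For large $m$, this yields
$$\Pr[t\text{ good}\mid t_I=0]\ge1/10\quad\text{for every }I.\tag{12}$$

Suppose now that the set $U$ of points violating the conclusion has density above $\gamma$. The set $\mathcal T=\{t:\Pr[d\in U\mid t]\ge\gamma/2\}$ has measure at least $\gamma/2$. Let $\mathcal T_I$ consist of the vectors that agree outside $I$ with a member of $\mathcal T$.

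As long as $\mathcal T_I$ has measure below $19/20$, the quoted theorem provides a coordinate whose addition to $I$ raises that measure by $\Omega(\log m/m)$. Indeed, each line that meets both $\mathcal T_I$ and its complement gains at least a tenth of its measure. So $\mathcal T_I$ has measure at least $19/20$ for some $I$ with $|I|=O(m/\log m)$.

Membership in $\mathcal T_I$ does not depend on $t_I$. By (12), given $t_I=0$, the vector $t$ is good and lies in $\mathcal T_I$ with probability at least $1/20$. For such a $t$, the face $F_t$ contains some $F_{t'}$ with $t'\in\mathcal T$, of relative size at least $2^{-|I|}$. Consequently
$$\Pr[d\in U,\ t\text{ good}]\ge(4/5)^{|I|}\cdot\tfrac1{20}\cdot\gamma\,2^{-|I|-1}=2^{-o(m)}.$$
By (11), the same probability is at most $4\cdot2^{-2\gamma m}$, a contradiction. □

**Property 6.** *Fix $0<\gamma\le1/100$ and put $\lambda'=\lambda2^{-2\gamma m}$. The Boolean functions on $\mathbb B^m$ can be partitioned into $2^{O(m^2N^2/\lambda')}$ cells so that any $f,f'$ in the same cell satisfy*
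$$\|\mu_f-\mu_{f'}\|=O(\lambda')\quad\text{and}\quad\mathbb E_d\,|\sigma_f(d)^2-\sigma_{f'}(d)^2|=O(4.8^m).$$

*Proof.* We use the following observation twice. Suppose that a matrix $L$ of norm $2^{O(m)}$ has at most $k$ singular values above $s\ge1$. Quantizing the coordinates of $Lf$ along the corresponding singular directions splits the Boolean functions into $2^{O(km)}$ classes, within which $\|L(f-f')\|\le3s$.

*A first partition.* Let $j=\lceil CmN^2/\lambda'\rceil$, with $C$ a large constant. Draw $x_1,\dots,x_j$ uniformly. By Hoeffding's inequality and a union bound over $\mathbb Z_3^m$, each $f$ admits an outcome with
$$\Big|\tilde f(\theta)-\frac Nj\sum_{i=1}^jf(x_i)\zeta^{\theta\cdot x_i}\Big|\le\tfrac12\sqrt{\lambda'}\quad\text{for all }\theta.$$
Choose one such list $(x_i,f(x_i))_i$ for each $f$, and group the functions by their lists. There are at most $(2N)^j$ groups. Choose a member $g$ of each group. For every $f$ in that group, $e=f-g$ satisfies $[e]^2\le\lambda'$.

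*The means.* Expand $T(g+e,g+e,g+e)$. By (4), the terms with at least two copies of $e$ have norm $O(\lambda')$. Since $N\le\lambda'$, equation (1) gives, within a group,
$$\|\mu_f-\mu_{f'}\|\le\|L_g(f-f')\|+O(\lambda'),$$
where
$$L_g=3\big(T(\cdot,g,g)+T(g,\cdot,g)+T(g,g,\cdot)\big)+H.$$
By (3), each of the three maps in parentheses is an average over $\theta$ of rank-one matrices of trace norm $N|\tilde g(\theta)|^2$. Its trace norm is thus at most $N^2$. By (2), $H$ has trace norm at most $3\sum_A3^{m-|A|}=3N^2$. So $L_g$ has at most $12N^2/\lambda'$ singular values above $\lambda'$. Refine each group by the observation.

*The variances.* The entries of $X_f-X_g$ and $Y_f-Y_g$ are bounded combinations of convolutions and correlations of $e$ with $f$, $g$ or $1$, evaluated at $\pm(d-x)$ or $d+x$. By Parseval's identity on $\mathbb Z_3^m$, each of these has sum of squares at most $[e]^2N\le\lambda'N$. Each value of $d-x$ or $d+x$ arises from at most $N$ pairs $(d,x)$. Put
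$$\sigma_{f,g}(d)^2=\sum_x\big(f(x)X_g(d,x)+Y_g(d,x)\big)^2.$$
The triangle inequality gives $\|\sigma_f-\sigma_{f,g}\|^2=O(\lambda'N)=O(4.55^m)$. Both functions are $O(5^{m/2})$ pointwise, so $\mathbb E_d|\sigma_f^2-\sigma_{f,g}^2|=O(4.8^m)$.

Finally, $f(x)^2=1$ implies $\sigma_{f,g}^2-\sigma_{f',g}^2=2W(f-f')$, where $W$ is the entrywise product of $X_g$ and $Y_g$. The squares of the entries of $W$ sum to $O(N17^m)$. So $W$ has $O(N17^m/4.8^{2m})=O(1.5^m)$ singular values above $4.8^m$. As $1.5^m\le N^2/\lambda'$, a second use of the observation completes the proof. □

We can now answer Problem 1 for the Standard modeling.

**Proposition 3.** *Let $0.97^m\le p\le0.99$. There are classes $\Sigma_m$ with*
$$\log|\Sigma_m|\le\sqrt p\,\Big(\frac4{\sqrt5}+o(1)\Big)^m$$
*such that, uniformly over Boolean functions $f$,*
$$\bar\omega_{\mathcal S}(f)\le1-\operatorname{dist}(f,\Sigma_m)+o(1).$$
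*No constant smaller than $4/\sqrt5$ has this property.*

*Proof.* The last sentence follows from Proposition 2.

Fix $0<\gamma\le1/100$. In each cell of Property 6 choose a function $f'$. For $s\in[0,1]$, let $g_s(d)=1$ if $\Pr[Z_{f'}(d)>0]>s$, and $g_s(d)=-1$ otherwise. This gives at most $N+1$ functions per cell. Let $\Sigma_m$ consist of all of them, so that $\log|\Sigma_m|=O(m^2\Gamma2^{2\gamma m})$.

Let $f$ be in the cell of $f'$. By Properties 5 and 6 and Markov's inequality, all but $(\gamma+o(1))N$ points $d$ satisfy
$$\frac{\sigma_f(d)}{\sqrt p}\ge\lambda2^{-\gamma m},\qquad\frac{\sigma_{f'}(d)}{\sigma_f(d)}=1+o(1),\qquad|\mu_f(d)-\mu_{f'}(d)|=o\Big(\frac{\sigma_f(d)}{\sqrt p}\Big).$$

Consider such a point, and apply Property 2 to both $f$ and $f'$. By (10), both linear parts have standard deviation $(1+o(1))\,\sigma_f(d)\sqrt{(1-p)/p}$. Their summands are bounded by $12N/p$, and the remainders have standard deviation $O(3^{m/2}p^{-3/2})$. Both of these bounds are $\ll\lambda2^{-\gamma m}$ in our range of $p$. By the Berry–Esseen theorem, the two tallies are asymptotically Gaussian with the same centering and scale, uniformly. Hence
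$$\Pr[f(d)Z_f(d)\ge0]\le\Pr[f(d)Z_{f'}(d)>0]+o(1)\le\int_0^1\mathbf 1[g_s(d)=f(d)]\,ds+o(1).$$
Averaging over $d$ and applying Property 1 gives
$$\bar\omega_{\mathcal S}(f)\le1-\int_0^1\operatorname{dist}(f,g_s)\,ds+\gamma+o(1)\le1-\operatorname{dist}(f,\Sigma_m)+\gamma+o(1).$$
Let $\gamma$ tend to $0$ slowly. □

Since $\Gamma=\sqrt{pN}\,(8/5)^{m/2}$, the capacity in this range grows as the square root of the expected sample size, up to a factor $2^{o(m)}$.

## 5 The Klein Modeling

The two modelings have the same analogy-preserving functions, but their capacities differ exponentially. The Standard vote gives extra weight to examples near the point being labeled, which causes the noise in Property 5. The Klein vote has no such weighting.

**Proposition 4.** *Fix $p$. If $\log|\Sigma_m|=o(2^m)$, then there are Boolean functions $f_m$ with*
$$\bar\omega_{\mathcal K}(f_m)=1-o(1)\quad\text{and}\quad\operatorname{dist}(f_m,\Sigma_m)\ge1/2-o(1).$$

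*Proof.* For the Klein tally of any Boolean $f$,
$$\mu_f=N^2\sum_B\hat f(B)^3\chi_B+O(N).\tag{13}$$
Let $R_f(t)=\sum_bf(b)f(b\oplus t)$, and expand $Z_f(d)$ as in Property 2. For $x\ne d$, the coefficient of $\eta_x$ is $3f(x)R_f(x\oplus d)+O(1)$. The terms of higher degree have variance $O(N^2)$. Now $N^2\le\sum_tR_f(t)^2=N^3\sum_B\hat f(B)^4$, so the Cauchy–Schwarz inequality gives
$$\operatorname{Var}Z_f(d)=O\Big(N^3\big(\textstyle\sum_B\hat f(B)^6\big)^{1/2}\Big).\tag{14}$$

Let $r\to\infty$, with $r\le m/2$, so slowly that $D=r2^{m-r}$ satisfies $\log|\Sigma_m|=o(D)$. Note that $D=o(N)$. Let $\mathcal A$ consist of the $D$ subsets of $[1,m]$ that contain exactly one element of $[1,r]$. Fix $\gamma$ as in Section 4.1, and let $f$ be a rounding of $\varphi(P)$. Write $f=c_1P+Q+w$.

At most $3r\cdot4^{m-r}=3D^2/r$ ordered triples from $\mathcal A$ have a prescribed symmetric difference. Conditioning on all but three of the $k$ members gives $\nu_k(B)\le24/(rD)$ for $3\le k\le D/2$. Larger $k$ contribute $\sum_{k>D/2}5^kc_k^2=o(1/D)$. So the numbers $\sum_{k\ge3}5^kc_k^2\nu_k(B)$ are uniformly $o(1/D)$, and their sum over $B$ is $O(1)$. Property 3(a) and (5) then give
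$$\sum_B\mathbb E\hat Q(B)^6=o(D^{-2}),\qquad\sum_B\mathbb E\hat w(B)^6=O(N^{-2})=o(D^{-2}).$$

On the other hand, $\sum_B\hat P(B)^6=D^{-2}$ and $\hat P^3=\hat P/D$. By the Markov and Hölder inequalities, with probability $1-o(1)$,
$$\sum_B\big(\hat f(B)^3-c_1^3\hat P(B)/D\big)^2=o(D^{-2}).$$
In that case (13) and (14) yield
$$\big\|\mu_f-c_1^3(N^2/D)P\big\|=o(N^2/D),\qquad\operatorname{Var}Z_f(d)=O(N^3/D)=o\big((N^2/D)^2\big).$$
By (6), Chebyshev's inequality and Property 1, $\mathbb E_f\,\bar\omega_{\mathcal K}(f)\ge1-4\gamma$. So $\bar\omega_{\mathcal K}(f)\ge1-8\gamma$ with probability at least $1/2$.

By Property 3(b) and (5), $\Pr[\langle f,g\rangle>2\gamma]\le e^{-\Omega(D)}$ for each Boolean $g$. Hence $\operatorname{dist}(f,\Sigma_m)\ge1/2-\gamma$ with probability $1-o(1)$. Let $\gamma$ tend to $0$ slowly. □

The hypothesis $o(2^m)$ is optimal. For fixed $0<\alpha<1$, consider the functions that are constant outside a given set of $\lceil\alpha N\rceil$ points. There are at most $2^{\alpha N+2}$ of them, and every Boolean function is within distance $(1-\alpha)/2$ of one.

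**Proposition 5.** *For every fixed $p\in(0,0.99]$, there are Boolean functions $f_m$ with*
$$\bar\omega_{\mathcal K}(f_m)=1-o(1)\quad\text{and}\quad\bar\omega_{\mathcal S}(f_m)\le1/2+o(1).$$

*Proof.* Since $4/\sqrt5<2$, Proposition 4 applies to the classes given by Proposition 3. □

## 6 Conclusion and Future Works

The functions whose extension is sound on every sample are described by $m+1$ bits. On random samples with $0.97^m\le p\le0.99$, approximating the functions that the Standard vote extends well takes $\sqrt p\,(4/\sqrt5+o(1))^m$ bits. For fixed $p$, the Klein vote takes the order of $2^m$ bits. So the advantage of the Standard modeling seen in experiments does not hold for all functions. Our statements are asymptotic and our examples are random, so they do not predict which modeling wins on a given benchmark.

Two questions remain open. First, Proposition 2 allows a vanishing fraction of wrong labels. If $p$ is fixed and exact soundness is required with probability $1-o(1)$, Propositions 1 and 3 only place the base of the exponent between $1.64$ and $4/\sqrt5$. Second, we have not determined the Standard capacity for samples sparser than $p=0.97^m$.

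## References

[Blum *et al.*, 1993] M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *J. Comput. Syst. Sci.*, 47(3):549–595, 1993.

[Boucheron *et al.*, 2013] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[Bounhas *et al.*, 2022] M. Bounhas, H. Prade, and G. Richard. Some recent advances in reasoning based on analogical proportions. arXiv:2212.11717, 2022.

[Bourgain *et al.*, 1992] J. Bourgain, J. Kahn, G. Kalai, Y. Katznelson, and N. Linial. The influence of variables in product spaces. *Israel J. Math.*, 77:55–64, 1992.

[Chatterjee and Dembo, 2016] S. Chatterjee and A. Dembo. Nonlinear large deviations. *Adv. Math.*, 299:396–450, 2016.

[Couceiro and Lehtonen, 2022] M. Couceiro and E. Lehtonen. Galois theory for analogical classifiers. arXiv:2205.04593, 2022.

[Couceiro *et al.*, 2017] M. Couceiro, N. Hug, H. Prade, and G. Richard. Analogy-preserving functions: A way to extend Boolean samples. In *Proc. IJCAI'17*, pages 1575–1581, 2017.

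[Couceiro *et al.*, 2018] M. Couceiro, N. Hug, H. Prade, and G. Richard. Behavior of analogical inference w.r.t. Boolean functions. In *Proc. IJCAI'18*, pages 2057–2063, 2018.

[Couceiro *et al.*, 2020] M. Couceiro, E. Lehtonen, L. Miclet, H. Prade, and G. Richard. When nominal analogical proportions do not fail. In *Proc. SUM'20*, LNCS 12322, pages 68–83, 2020.

[Cunha *et al.*, 2025] F. Cunha, Y. Lepage, M. Couceiro, and Z. Bouraoui. Generalizing analogical inference from Boolean to continuous domains. arXiv:2511.10416, 2025. Also in *Proc. AAAI'26*.

[Hug *et al.*, 2016] N. Hug, H. Prade, G. Richard, and M. Serrurier. Analogical classifiers: A theoretical perspective. In *Proc. ECAI'16*, pages 689–697, 2016.

[Klein, 1983] S. Klein. Analogy and mysticism and the structure of culture. *Current Anthropology*, 24(2):151–180, 1983.

[McEliece *et al.*, 1987] R. J. McEliece, E. C. Posner, E. R. Rodemich, and S. S. Venkatesh. The capacity of the Hopfield associative memory. *IEEE Trans. Inf. Theory*, 33(4):461–482, 1987.

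[Miclet and Prade, 2009] L. Miclet and H. Prade. Handling analogical proportions in classical logic and fuzzy logics settings. In *Proc. ECSQARU'09*, LNCS 5590, pages 638–650, 2009.

[O'Donnell, 2014] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[Pisier, 1981] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5. École Polytechnique, 1981.
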